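# Policy Portfolios in Acyclic Rectangular Robust MDPs: From Two Policies to Exponentially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy portfolio for a robust Markov decision process is a finite set of memoryless policies. Its robust regret is the most that its best member can lose against the optimum in an admissible environment. Engelen, Junges, Pérez, and Suilen (2026) proved that synthesizing a portfolio of size at most $k$ is $\exists\forall\mathbb R$-complete when $k$ is given in unary and the uncertainty may couple different state-action pairs. We remove both the coupling and the unary bound. On acyclic $(s,a)$-rectangular models, synthesis is $\exists\forall\mathbb R$-complete for every fixed $k\ge2$, and certifying two deterministic policies is $\forall\mathbb R$-complete. With $k$ in binary, synthesis is complete for $\mathsf{succ}\text{-}\exists\mathbb R$, the real analogue of $\mathsf{NEXP}$. Approximating the least sufficient portfolio size within some fixed power of the input length is $\mathsf{NEXP}$-hard, and hence unconditionally impossible in polynomial time. All lower bounds hold with two actions, discount $1/2$, and regret threshold $2$.

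## 1 Introduction

A robust Markov decision process (RMDP) replaces the transition function of an MDP by a set of candidates (Iyengar 2005; Wiesemann, Kuhn, and Rustem 2013). When the true candidate is fixed but unknown, a controller can prepare several policies and adopt the best one as data arrive. Engelen et al. (2026) call such a set an *adaptive policy portfolio*. They measure it by its *robust regret*, the worst gap between the optimal value and the value of the best member.

Their main theorem states that deciding whether $k$ memoryless policies can meet a regret bound is $\exists\forall\mathbb R$-complete. The lower bound ties together probabilities at different state-action pairs, and it spends one policy on each of many arithmetic tests. It therefore covers neither small portfolios nor *rectangular* uncertainty, where the pairs are independent. They leave the rectangular case open. The upper bound requires $k$ to be written in unary.

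Unary budgets are a real restriction. Suppose a controller is sent to one of $n$ machines uniformly at random and picks one of two settings, each with an unknown success probability. Let nature toss a coin at each machine to decide which setting always works and which always fails. The optimal success probability is $1$. By Hoeffding's inequality, a given policy attains $3/4$ for at most an $e^{-n/8}$ fraction of the coin tosses. A portfolio that loses at most $1/4$ thus needs at least $e^{n/8}$ members, although the model is acyclic, rectangular, and of size $O(n)$.

We classify portfolio synthesis on acyclic rectangular models for every fixed budget $k\ge2$, for unary budgets, and for binary budgets. Table 1 lists the results.

| Task | Engelen et al. (2026) | This paper (acyclic, rectangular) |
|---|---|---|
| Certify a portfolio | $\forall\mathbb R$-complete for growing size | $\forall\mathbb R$-complete for two deterministic policies |
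| Synthesize, $k$ fixed or unary | $\exists\forall\mathbb R$-complete for growing $k$ and nonrectangular uncertainty | $\exists\forall\mathbb R$-complete for each $k\ge2$ |
| Synthesize, $k$ binary | not considered | $\mathsf{succ}\text{-}\exists\mathbb R$-complete |
| The same, deterministic members | not considered | $\mathsf{NEXP}$-complete |
| Approximate the least size within $N^\delta$ | not considered | $\mathsf{NEXP}$-hard |

*Table 1: Theorems 2–5 and Corollary 6. Here $N$ is the input length and $\delta>0$ is a constant.*

**Contributions.**

1. We give an exact reduction from a kind of constraint system, called an audit system, to portfolio regret in acyclic rectangular RMDPs. Its size is polynomial in $\log k$ (Theorem 1).
2. We prove both portfolio lower bounds of Engelen et al. with only two policies and rectangular uncertainty. Acyclicity, two-successor uncertain choices, and the fixed discount and threshold are retained (Theorems 2 and 3).
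3. We determine the complexity of synthesis for binary budgets (Theorem 4).
4. We prove that the least portfolio size cannot be approximated in polynomial time (Theorem 5).

Section 3 states the theorems and outlines the arguments. The appendix contains the full proofs.

### Related Work

Preparing several decisions before uncertainty resolves is known in robust optimization as finite adaptability (Bertsimas and Caramanis 2010). For uncertain MDPs, Lutz et al. (2026) prove that minimax-regret synthesis of $k$ policies is $\mathsf{NP}$-hard and give an exact algorithm. Suilen and Pérez (2026) classify the worst-case *value* of a single policy. Their problem is $\mathsf P$-complete under $(s,a)$-rectangularity, and $\exists\forall\mathbb R$-complete for memoryless policies under nonrectangular uncertainty.

The closest work is that of Engelen et al. (2026), from which we take four ideas: evaluating monomials along chains of uncertain choices, making a reference policy optimal by reward bonuses, assigning roles to members by counting, and comparing members through a threshold chosen by nature. Their general method for excluding unwanted actions loses an additive $\varepsilon$, and their role assignment uses coupled uncertainty. Our construction is exact and needs no coupling.

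Encoding arithmetic by reciprocals in $[1/2,2]$ goes back to Abrahamsen, Adamaszek, and Miltzow (2022). Theorem 5 adapts the reduction of Lund and Yannakakis (1994) from two-prover games to set cover.

## 2 Problem Statement

**Definition 1 (RMDP).** An RMDP $(S,A,\mathcal U,R,s_\iota,\gamma)$ has finite state and action sets $S$ and $A$, a polytope $\mathcal U$ of transition functions, rewards $R\colon S\times A\to\mathbb Q$, an initial state $s_\iota$, and a discount $\gamma\in(0,1)$.

Nature picks a *realization* $u\in\mathcal U$, which stays fixed. Policies are memoryless and may randomize. We write $V_u^\pi$ for the expected discounted reward of $\pi$ under $u$, and $V_u^*$ for the optimal value.

**Subclasses of RMDPs.** The distribution $u(s,a,\cdot)$ is the *row* of $(s,a)$. An RMDP is *$(s,a)$-rectangular* if $\mathcal U$ is a product of one set per row. It is *acyclic* if its only possible cycles are self-loops at absorbing states. An uncertain row is *two-Dirac* if it ranges over all distributions on two given states.

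We call an RMDP *plain* if it is acyclic and $(s,a)$-rectangular, all its uncertain rows are two-Dirac, $|A|=2$, and $\gamma=1/2$.

**Robust regret.** For a finite nonempty set $\Pi$ of policies, put
$$
\mathrm{Rreg}(\Pi)=\sup_{u\in\mathcal U}\Bigl(V_u^*(s_\iota)-\max_{\pi\in\Pi}V_u^\pi(s_\iota)\Bigr),
\qquad
\rho_k=\inf_{|\Pi|\le k}\mathrm{Rreg}(\Pi).
$$
Values are jointly continuous in the policy and the realization. By compactness, both extrema are attained.

## 3 Computational Complexity

### 3.1 Complexity Preliminaries

**Input conventions.** Numbers are binary-encoded rationals, and $\mathcal U$ is given by linear inequalities. Reductions are polynomial-time many-one reductions. We use three known sources of hardness.

**Theory of the reals.** The classes $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems reducible to the truth of universal and existential-universal sentences over the reals. Both lie in $\mathsf{PSPACE}$. For a rational polynomial $F$ of bounded degree, given as a list of monomials, deciding
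$$
\exists p\in[0,1]^n\ \forall q\in[0,1]^m:\quad F(p,q)\ge0 \tag{1}
$$
is $\exists\forall\mathbb R$-complete. The case $n=0$ is $\forall\mathbb R$-complete (Schaefer and Štefankovič 2024, Section 2). Engelen et al. reduce from the same two problems.

**Succinct sentences.** The class $\mathsf{succ}\text{-}\exists\mathbb R$ is defined by existential sentences of exponential length that are described by Boolean circuits. It equals nondeterministic exponential time on a real RAM and lies between $\mathsf{NEXP}$ and $\mathsf{EXPSPACE}$ (Bläser et al. 2024, Lemma 2 and Section 4).

The following problem is complete for it (van der Zander, Bläser, and Liśkiewicz 2023). There are variables $v_a$ for $a\in\{0,1\}^n$, and Boolean circuits enumerate equations of the forms
$$
v_a=\tfrac18,\qquad v_a+v_b=v_c,\qquad v_av_b=v_c. \tag{2}
$$
The question is whether they have a common solution with all $v_a\in[-1/8,1/8]$.

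**Two-prover games.** Every language in $\mathsf{NEXP}$ has a two-prover one-round proof system with a polynomial-time verifier and perfect completeness, such that on inputs of length $n\ge2$ the answer set has size $n^{O(1)}$ and the soundness error is below $1/n^2$. To obtain it, take the constant-query PCP for $\mathsf{NEXP}$ (Arora et al. 1998; see Mie 2009 for general time bounds), form its clause-variable game, and repeat that game $O(\log n)$ times in parallel (Raz 1998).

### 3.2 Audit Systems

In a rectangular RMDP, each parameter belongs to one row. A memoryless policy does not remember how it reached that row. The next definition captures polynomials that can be evaluated under these two limitations.

**Definition 2 (Program).** A *program* $P$ is a finite acyclic directed graph with a distinguished root. Each node $v$ has a value $P[v]$ and is of one of three kinds.

- A *leaf* has a fixed rational value.
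- A *sum node* has value $\sum_c\omega_cP[c]$, where $c$ ranges over its children and the weights $\omega_c$ are nonnegative rationals.
- A *test node* is labeled by a variable $z\in[0,1]$. It has a $0$-child $c_0$, a $1$-child $c_1$, and value $(1-z)P[c_0]+zP[c_1]$.

No variable labels more than one node. We identify $P$ with the value of its root. Several programs are *compatible* if their union stays acyclic when test nodes with the same label are merged.

We distinguish *member variables* $x$ from *nature's variables* $y$.

**Definition 3 (Audit system).** An audit system consists of a budget $k\ge2$ in binary, compatible programs $H(y),G_1(x,y),\dots,G_s(x,y)$, and a Boolean circuit whose outputs are called *audits*. An audit $\alpha$ is a nonempty list of at most six pairs $(a,i)$, with distinct *names* $a\in\{0,\dots,k-1\}$ and indices $1\le i\le s$. A family of vectors $(x^a)_{a<k}$ *passes* $\alpha$ if
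$$
\max_{(a,i)\in\alpha}G_i(x^a,y)\ge H(y)\qquad\text{for all }y.
$$
A *solution* is a family that passes every audit.

**Example 1.** Let $H=0$, $G_1=x-y$, and $G_2=y-x$. The audit $\{(a,1),(b,2)\}$ fails exactly when some $y$ satisfies $x^a<y<x^b$. It therefore expresses $x^a\ge x^b$.

**Theorem 1 (Exact transfer).** *From an audit system with budget $k$, one can compute in polynomial time a plain RMDP in which $\rho_k\le2$ if and only if the system has a solution. If $k$ is fixed and there are no member variables, one can also compute $k$ deterministic policies whose portfolio has regret at most $2$ if and only if the system has a solution.*

*Proof sketch.* A roll call asks for each name in turn, which forces the $k$ members to take distinct names. An exact penalty confines some of nature's parameters to Boolean vectors accepted by a circuit, so nature can select an audit. The optimal policy evaluates $H$ along a route protected by passwords. There are more passwords than members, and nature can choose ones that no member profits from guessing. See Appendix B. ∎

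### 3.3 Regret Certification

**Problem 1 (Portfolio certification).** Given an RMDP, a portfolio $\Pi$, and $t\in\mathbb Q$, decide whether $\mathrm{Rreg}(\Pi)\le t$.

For one policy in an acyclic rectangular RMDP, this problem is in $\mathsf{coNP}$ by the vertex argument of Engelen et al. The difference of two policy values is affine in each row. A violation is therefore witnessed by a deterministic competitor and one vertex per row. The portfolio size in the next theorem is thus optimal unless $\forall\mathbb R=\mathsf{coNP}$.

**Theorem 2.** *Portfolio certification is $\forall\mathbb R$-complete for two deterministic policies in plain RMDPs with threshold $2$.*

*Proof sketch.* Nature receives many independent copies of each variable of $F$. One member evaluates a sum of products of these parameters, and the other evaluates their total product. By the arithmetic-geometric mean inequality, the better member gains quadratically in any disagreement among the copies. The program $H$ detects negative values of $F$, and is scaled so that disagreement gains nature less than it gains the portfolio. See Appendix C. ∎

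### 3.4 Bounded Synthesis

**Problem 2 (Bounded portfolio synthesis).** Given an RMDP, a budget $k$, and $t\in\mathbb Q$, decide whether $\rho_k\le t$.

**Fixed budgets.** For $k=1$ on acyclic rectangular models, the vertex argument replaces the universal real quantifier by a Boolean one. A second policy restores the full real alternation.

**Theorem 3.** *For every fixed $k\ge2$, and for $k$ in unary, bounded portfolio synthesis is $\exists\forall\mathbb R$-complete on plain RMDPs with threshold $2$.*

*Proof sketch.* The first member in Theorem 2 also stores the witness $p$ of (1) in its action probabilities. The same inequality ties nature's copies of $p$ to this witness. See Appendix C. ∎

**Binary budgets.** A large portfolio can store exponentially many real numbers, and nature can check equations among them.

**Theorem 4.** *With $k$ in binary, bounded portfolio synthesis is $\mathsf{succ}\text{-}\exists\mathbb R$-complete. Membership holds for all polytopic RMDPs. Hardness holds for plain RMDPs with threshold $2$.*

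*Proof sketch.* For membership, guess the portfolio. Checking it involves exponentially many polynomials but only polynomially many variables. For hardness, five members store each variable of (2), and two audits check each equation. See Appendix D. ∎

### 3.5 Minimal Portfolio Size

Allowing substantially more policies than necessary does not make the problem tractable.

**Theorem 5.** *There is a constant $\delta>0$ for which the following is $\mathsf{NEXP}$-hard. Given a plain RMDP and a binary budget $k$, of total length $N$, distinguish between two cases:*

1. *some portfolio of at most $k$ deterministic policies has regret at most $2$;*
2. *every portfolio of at most $N^\delta k$ randomized policies has regret greater than $2$.*

*Proof sketch.* A member represents an answer of one prover to one question. A portfolio of low regret must contain an accepted pair of answers for every random string of the verifier. A small portfolio then yields good prover strategies. See Appendix E. ∎

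**Corollary 6.** *Synthesis of deterministic portfolios with a binary budget is $\mathsf{NEXP}$-complete. No polynomial-time algorithm approximates $\min\{k:\rho_k\le2\}$ within a factor $N^\delta$ on plain RMDPs of length $N$.*

The second statement needs no complexity assumption. It applies even though the algorithm only has to output a number in binary.

## 4 Conclusion

Portfolio synthesis remains $\exists\forall\mathbb R$-complete when the uncertainty is rectangular, the model is acyclic, and only two policies are allowed. The $\mathsf{PSPACE}$ upper bound depends on the unary budget. With a binary budget the problem is complete for real nondeterministic exponential time, and even approximating the necessary budget is intractable. These results do not determine the exact complexity of synthesizing a single policy in the acyclic rectangular case. Our models also have polynomial depth, and we leave constant depth open.

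## Appendix A: Conventions and Primitives

No path in a program tests a variable twice, so its value is affine in each variable separately. Programs are compatible whenever all their paths test the variables in one common order. We build programs by three rules.

- **(P1)** A polynomial whose list of monomials contains no variable twice is a program, for any order of the variables. Each monomial is a chain of tests ending at its coefficient, and every $0$-child is a zero leaf.
- **(P2)** A nonnegative combination of programs on disjoint sets of variables is a program.
- **(P3)** If $z_1,\dots,z_r$ do not occur in $P$ and $c_0,\dots,c_r\ge0$, then $(c_0+\sum_ic_iz_i)P$ is a program that tests the $z_i$ before the variables of $P$. The test of each $z_i$ has the root of $P$ as its $1$-child and a zero leaf as its $0$-child.

**Lemma 7 (Normalization).** *A program can be transformed in polynomial time so that the weights at every sum node add up to one. The value at the root and compatibility are preserved.*

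*Proof.* Let $W\ge1$ bound the total weight of each sum node. Let $h(v)$ be the length of a longest path from $v$, and let $h_0$ be this length for the root.

Multiply the weight of each sum edge $(v,c)$ by $W^{h(c)-h(v)}\le1/W$. Subdivide each test edge $(v,c)$ by a sum node with weight $W^{h(c)-h(v)}$. At each sum node, send the missing weight to a zero leaf. Finally, multiply all leaves by $W^{h_0}$. By induction, an original node $v$ now has value $W^{h_0-h(v)}P[v]$. ∎

After normalization, the largest absolute value of a leaf bounds every node value. In particular, a bound on $|P|$ is computable in polynomial time.

## Appendix B: Proof of Theorem 1: Exact Transfer from Audits to Robust Regret

Let $G(x,y)$ and $H(y)$ be compatible programs. A finite nonempty set $X$ of member vectors *covers* $(G,H)$ if
$$
\max_{x\in X}G(x,y)\ge H(y)\qquad\text{for all }y.
$$
We first reduce covering to regret. We then add Boolean constraints on nature, and finally give names to the members.

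### B.1 Locks

**Lemma 8 (From covers to portfolios).** *Given compatible programs $G(x,y)$ and $H(y)$ and a binary budget $k$, one can compute in polynomial time a plain RMDP and maps $x\mapsto\pi_x$ and $\pi\mapsto x_\pi$ such that:*

1. *a set $X$ covers $(G,H)$ if and only if $\mathrm{Rreg}(\{\pi_x:x\in X\})\le2$;*
2. *if $|\Pi|\le k$ and $\mathrm{Rreg}(\Pi)\le2$, then $\{x_\pi:\pi\in\Pi\}$ covers $(G,H)$;*
3. *$\pi_x$ is deterministic when $x$ is Boolean.*

*Proof.* We work with undiscounted total reward and introduce the discount at the end.

**Constants.** Normalize both programs, and let $B\ge1$ bound all their node values in absolute value. By adding unreachable tests, assume that each $y_j$ is tested in both programs. Merge its two tests into one node $s_j$, which counts as a node of both.

Let $\operatorname{rk}(v)$ be the length of a longest path from $v$ in the merged graph. Put
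$$
r_0=1+\max_v\operatorname{rk}(v),\qquad
\Lambda=2Br_0,\qquad
Z=\Lambda+3B,\qquad
\ell=\lceil\log_2(k+1)\rceil .
$$

**The model.** The states are the nodes of the merged graph and the auxiliary states introduced below. The actions are $0$ and $1$. Where no action is mentioned, both behave alike. Unspecified rewards are zero.

- The state $\bot$ is absorbing. A *trap* state pays $-Z$ and moves to $\bot$. A leaf pays its value and moves to $\bot$.
- A sum node $v$ moves to its child $c$ with probability $\omega_c$. If it belongs to $H$, it pays $2B\bigl(\operatorname{rk}(v)-\sum_c\omega_c\operatorname{rk}(c)\bigr)$.
- At the test of a member variable, action $b$ moves to the $b$-child.
- At $s_j$, action $0$ has a two-Dirac row. It moves to a *fork* $f_j^1$ with probability $y_j$ and to a fork $f_j^0$ otherwise. Action $1$ moves to the trap.
- Each fork $f$ has two targets $g(f),h(f)$ and a rank. For $f_j^b$, the targets are the $b$-children of $s_j$ in $G$ and $H$, respectively, and the rank is $\operatorname{rk}(s_j)$. The initial state is one more fork, with the two roots as targets and rank $r_0$. At a fork, action $0$ moves to $g(f)$ and action $1$ enters the *lock* of $f$.
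- The lock of $f$ has states $l_1,\dots,l_{\ell+1}$ and is entered at $l_1$. For $i\le\ell$, each action at $l_i$ has its own two-Dirac row on $l_{i+1}$ and the trap. The exit $l_{\ell+1}$ pays $2B(\operatorname{rk}(f)-\operatorname{rk}(h(f)))$ and moves to $h(f)$.

All uncertain rows are independent, and the model is acyclic. A realization consists of $y$ and the rows of the locks. A lock is *set to the password* $w\in\{0,1\}^\ell$ if, at each $l_i$, action $w_i$ surely advances and the other action surely enters the trap.

**The optimal value.** We claim that at every realization
$$
\begin{aligned}
V^*(v)&\le B+2B\operatorname{rk}(v) &&\text{for nodes $v$ of $G$},\\
V^*(v)&\le H[v]+2B\operatorname{rk}(v) &&\text{for nodes $v$ of $H$},\\
V^*(f)&\le H[h(f)]+2B\operatorname{rk}(f) &&\text{for forks $f$}.
\end{aligned}
$$
We also claim that the last two bounds are equalities when every lock is set to a password.

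Argue by backward induction. Leaves, sum nodes, and member tests follow directly from their rewards and transitions. Both targets of a fork $f$ have smaller rank than $f$. Action $0$ at $f$ is therefore worth at most
$$
B+2B(\operatorname{rk}(f)-1)\le H[h(f)]+2B\operatorname{rk}(f).
$$
The exit of the lock is worth at most the right side, and the trap is worth less than the right side. When all locks are set to passwords, the exit attains this bound and can be reached surely.

At $s_j$, averaging over the two forks gives the second bound, including its equality case, and the trap is again worse. The second bound implies the first at $s_j$. This proves the claim. In particular,
$$
V^*(s_\iota)\le H(y)+\Lambda,\quad\text{with equality when all locks are set to passwords.} \tag{3}
$$
Moreover, no policy obtains more than $B+\Lambda$ from the exit of a lock.

**Parts 1 and 3.** Let $\pi_x$ play action $1$ with probability $x_j$ at the test of $x_j$, and action $0$ at all other states. It never enters a lock, so its value is $G(x,y)$. By (3),
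$$
\mathrm{Rreg}(\{\pi_x:x\in X\})=\Lambda+\max_y\Bigl(H(y)-\max_{x\in X}G(x,y)\Bigr).
$$
This proves parts 1 and 3 with threshold $\Lambda$.

**Part 2.** For any policy $\pi$, let $x_\pi$ list its probabilities of action $1$ at the member tests. Fix $\Pi$ with $|\Pi|\le k$, and consider one lock.

Starting at $l_1$, a member $\pi$ passes the password $w$ with probability $\prod_i\pi(l_i,w_i)$. These probabilities sum to one over all $w$, so at most one of them exceeds $1/2$. Since $2^\ell>k$, there is a password that every member passes with probability at most $1/2$. Set each lock to such a password. These choices do not depend on $y$.

For every member, action $1$ at a fork is now worth at most
$$
\tfrac12(B+\Lambda)-\tfrac12Z=-B.
$$
Action $1$ at $s_j$ is worth $-Z\le-B$. All node values of $G$ are at least $-B$. Backward induction therefore gives $V^\pi(v)\le G[v]$ at nodes of $G$ and $V^\pi(f)\le G[g(f)]$ at forks. Together with (3), this yields
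$$
\mathrm{Rreg}(\Pi)\ge\Lambda+H(y)-\max_{\pi\in\Pi}G(x_\pi,y)\qquad\text{for every }y.
$$
This proves part 2 with threshold $\Lambda$.

**Discount and threshold.** Number the states other than $\bot$ in a topological order that starts with $s_\iota$ at level $0$. Subdivide transitions between these states by deterministic zero-reward states until each advances exactly one level. A state of level $d$ is then visited only at time $d$. Multiply its rewards by $2^d\cdot2/\Lambda$.

With $\gamma=1/2$, every discounted value at $s_\iota$ is $2/\Lambda$ times the former total reward. The model is now plain, the threshold is $2$, and all numbers have polynomial length. ∎

### B.2 Guards

A *guarded program* $G(x,\beta,y)$ may also test *guard bits* $\beta$. A guard bit may label any number of nodes, and these nodes are not merged when checking compatibility. Given a Boolean circuit $\phi$, we say that $X$ *covers $(G,H)$ under $\phi$* if
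$$
\max_{x\in X}G(x,\beta,y)\ge H(y)
$$
for all $y$ and all Boolean $\beta$ accepted by $\phi$.

**Lemma 9 (Removing guards).** *Given a guarded program $G$, a compatible program $H(y)$, and a circuit $\phi$, one can compute in polynomial time compatible programs $G',H'$ with the same member variables, none of which occurs in $H'$, such that $X$ covers $(G',H')$ if and only if $X$ covers $(G,H)$ under $\phi$.*

*Proof.* Give every guard test its own fresh bit, and let $\phi$ require it to equal the original bit. By adding a bit for every gate, turn $\phi$ into a CNF formula with nonempty clauses. Now $G$ is an ordinary program, and we let nature choose each $\beta_j$ in $[0,1]$. Let $B$ bound $|G|$ and $|H|$.

Give nature two new variables $t_j^0,t_j^1$ for each $\beta_j$. Each labels a test whose $b$-child is a leaf of value $b$. For a literal $\tau$, write $t_\tau=t_j^1$ if $\tau=\beta_j$ and $t_\tau=t_j^0$ if $\tau=\neg\beta_j$.

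For each clause $C$, a chain of tests on fresh variables of nature chooses among the nodes $t_\tau$ with $\tau\in C$. Its value $c_C$ is a convex combination of these $t_\tau$, and nature can make it equal to any one of them. Define
$$
\begin{aligned}
G'&=G+2B\Bigl(\sum_j(1+t_j^0+t_j^1)+\sum_C1\Bigr),\\
H'&=H+2B\Bigl(\sum_j2\bigl(\beta_jt_j^1+(1-\beta_j)t_j^0\bigr)+\sum_Cc_C\Bigr).
\end{aligned}
$$
In $H'$, the single node for $t_j^b$ is shared by the test of $\beta_j$ and the clause chains. After merging, the only new edges that leave old nodes go to the nodes $t_j^b$, whose children are leaves. Thus $G'$ and $H'$ are compatible programs.

We have $G'-H'=G-H+2BD$, where
$$
D=\sum_jd_j+\sum_C(1-c_C),
\qquad
d_j=1-(2\beta_j-1)(t_j^1-t_j^0).
$$
Every summand of $D$ is nonnegative.

If $\beta$ is Boolean and satisfies $\phi$, nature obtains $D=0$ by setting $t_j^1=\beta_j$ and $t_j^0=1-\beta_j$ and choosing a true literal in each clause. Hence a cover of $(G',H')$ is a cover under $\phi$.

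Conversely, let $X$ cover under $\phi$, and fix all of nature's variables. Let $\hat\beta$ be a nearest Boolean vector to $\beta$.

*Suppose $\hat\beta$ satisfies $\phi$.* Choose $x\in X$ with $G(x,\hat\beta,y)\ge H(y)$. Since $G$ is affine in each variable and bounded by $B$,
$$
G(x,\beta,y)\ge H(y)-2B\|\beta-\hat\beta\|_1.
$$
Also $d_j\ge1-|2\beta_j-1|=2|\beta_j-\hat\beta_j|$. Thus $G'\ge H'$ at $x$.

*Suppose $\hat\beta$ falsifies a clause $C$.* Choose $\tau\in C$ with $t_\tau\ge c_C$, and let $\beta_j$ be its variable. Since $\tau$ is false under $\hat\beta$,
$$
d_j=1-|2\beta_j-1|\,(t_{\neg\tau}-t_\tau)\ge1-(1-t_\tau)=t_\tau .
$$
Hence $D\ge t_\tau+1-c_C\ge1$. As $G-H\ge-2B$, every $x$ satisfies $G'\ge H'$. ∎

### B.3 Names

**Lemma 10 (From audits to guarded covers).** *From an audit system, one can compute in polynomial time a guarded program $G(x,e,\beta,y)$ compatible with $H$ and a circuit $\phi$ with the following property. The member variables are $(x,e)$, and each name $a<k$ has a Boolean code $e^a$ computable in polynomial time. A set of at most $k$ vectors covers $(G,H)$ under $\phi$ if and only if it equals $\{(x^a,e^a):a<k\}$ for a solution $(x^a)$.*

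*Proof.* The guard consists of a mode bit $\mu$, a name $a$, an input to the audit circuit, and an audit $\alpha$. The circuit $\phi$ checks that $a<k$ and that $\alpha$ is the output on the given input. Mode $\mu=1$ is a *roll call* for $a$. Mode $\mu=0$ performs $\alpha$.

**Dispatchers.** A *dispatcher* is the following Boolean decision diagram of polynomial size. It first tests $\mu$ and returns $0$ if $\mu=1$. Otherwise it compares the member's name, bit by bit, with each name listed in $\alpha$. On a match it reads and returns the corresponding index $i$. If there is no match it returns "absent".

In every copy of the dispatcher, each node that reads a bit of the member's name gets a fresh member variable $e_j$. Let $\operatorname{pos}(j)$ be the position that it reads, and define $e_j^a=a_{\operatorname{pos}(j)}$. Every position occurs, so distinct names have distinct codes.

**The program.** Put $G_0=H$, and merge the equally labeled tests of $G_0,\dots,G_s$. For each tested variable $z$ and each $b\in\{0,1\}$, let the $b$-edge of its node enter a fresh dispatcher. Outcome $i$ of that dispatcher leads to the $b$-child of $z$ in $G_i$, or to a zero leaf if $G_i$ does not test $z$. One more dispatcher, the *entry dispatcher*, leads on outcome $i$ to the root of $G_i$. Every outcome "absent" leads to a leaf of value $-B-1$, where $B$ bounds $|H|$.

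Next, insert a test of $\mu$ on the $b$-edge of each node $e_j$, for both values of $b$. If $\mu=0$, the edge continues as before. If $\mu=1$, it tests the guard bit $a_{\operatorname{pos}(j)}$ and ends with value $0$ if that bit equals $b$, and with value $-1$ otherwise.

The root of $G$ tests $\mu$. Its $0$-child is the entry dispatcher. Its $1$-child is a sum node with weight one on the root of $G_0$ and on every node $e_j$.

Each path between tests of variables $x,y$ corresponds to a path in the merged graph of $G_0,\dots,G_s$. That graph is acyclic and contains $H$. Hence $G$ is acyclic and compatible with $H$.

**Roll calls.** If $\mu=1$, all dispatchers return $0$ without reading any $e_j$. For an arbitrary member vector, therefore,
$$
G=H(y)-\sum_j|e_j-e_j^a|.
$$
Thus $G\ge H$ exactly when $e=e^a$. A set of at most $k$ vectors covers all $k$ roll calls if and only if it has the form $\{(x^a,e^a):a<k\}$.

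**Audits.** If $\mu=0$ and a member has code $e^{a'}$, all dispatchers return the same outcome. Its value is $G_i(x^{a'},y)$ if $(a',i)\in\alpha$, and it is $-B-1<H(y)$ if $a'$ is not listed. So such a set covers the guards with $\mu=0$ exactly when $(x^a)$ passes every audit. ∎

*Proof of Theorem 1.* Apply Lemmas 10, 9, and 8 in this order. A solution gives a cover of size $k$, and hence a portfolio of regret at most $2$. Conversely, if $\rho_k\le2$, a portfolio attaining $\rho_k$ gives a cover of size at most $k$, and hence a solution.

If the audit system has no member variables, the only possible cover of size at most $k$ is $\{e^a:a<k\}$. Its vectors are Boolean, so parts 1 and 3 of Lemma 8 give the last assertion. ∎

## Appendix C: Proofs of Theorems 2 and 3: Two Policies

Fix a sentence (1). Let its polynomial $F$ have monomials with coefficients $c_\nu$ and degrees $d_\nu$. Let $r\ge2$ bound the number of occurrences of each variable in $F$, counted with multiplicity. Put
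$$
L=1+\sum_\nu|c_\nu|\max\{1,d_\nu\},\qquad
\varepsilon=\frac1{48r(L+1)^2},\qquad
\lambda(z)=\frac{1+3z}{2}.
$$
The map $\lambda$ sends $[0,1]$ bijectively onto $[1/2,2]$, an interval closed under reciprocals.

### C.1 The Audit System

The *logical variables* are $p_1,\dots,p_n,q_1,\dots,q_m$ and one new variable $w$. For each logical variable $v$, nature has *copies* $v^1,\dots,v^r$ and *mirrors* $\bar v^1,\dots,\bar v^r$. Superscripts on these variables are indices. The member variables are $x_j,\bar x_j$ for $j\le n$.

Let $\widetilde F$ be $F$ with every occurrence of a variable replaced by a different copy of it. Define
$$
\begin{aligned}
Q_v&=\frac1r\Bigl(\sum_i\lambda(\bar v^i)\Bigr)\Bigl(\sum_i\lambda(v^i)\Bigr)
&&\text{for }v\in\{q_1,\dots,q_m,w\},\\
Q_v&=\lambda(\bar x_j)\sum_i\lambda(v^i)+\lambda(x_j)\sum_i\lambda(\bar v^i)
&&\text{for }v=p_j,\\
\Theta&=\prod_v\prod_i\lambda(v^i)\lambda(\bar v^i).
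\end{aligned}
$$
Write $w'$ and $w''$ for the first two copies of $w$. The programs are
$$
\begin{aligned}
H&=-\varepsilon\,w'\,(w''+\widetilde F),&
G_1&=\sum_vQ_v-r(2n+m+1),\\
G_2&=1-\Theta,&
G_{2+j}&=H+1-\lambda(x_j)\lambda(\bar x_j)\quad(1\le j\le n).
\end{aligned}
$$
Rules (P1)–(P3) produce all of them with one common variable order: the member variables, then the mirrors, then $w'$, and then the remaining copies. They are therefore compatible.

The *main audit* is $\{(0,1),(1,2)\}$. For each $j\le n$ there is also an audit $\{(0,2+j)\}$, which requires the member named $0$ to satisfy
$$
\lambda(x_j)\lambda(\bar x_j)\le1. \tag{4}
$$
The program $G_2$ has no member variables, and names other than $0$ and $1$ occur in no audit. Only the vector $(x,\bar x)$ of member $0$ matters.

### C.2 Correctness

**Lemma 11.** *If the audit system has a solution, then (1) holds.*

*Proof.* Take $p=x$, and suppose $F(p,q)<0$ for some $q$. Choose $w\in(0,1]$ with $w+F(p,q)<0$. For each logical variable $v$, set all its copies to $v$, and set its mirrors so that $\lambda(\bar v^i)=1/\lambda(v)$.

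Then $\Theta=1$, so $G_2=0$. We have $Q_v=r$ for $v\in\{q_1,\dots,q_m,w\}$, and $Q_{p_j}\le2r$ by (4). Hence $G_1\le0$. But $H>0$, so the main audit fails. ∎

**Lemma 12.** *If (1) holds, then the audit system has a solution.*

*Proof.* Let $p$ be a witness. Put $x=p$, and choose $\bar x_j$ with $\lambda(\bar x_j)=1/\lambda(x_j)$. Then (4) holds. To check the main audit, fix arbitrary values of nature's variables.

**The gap between sum and product.** Let $\psi(z)=z-1-\ln z$. We have $\psi(1)=\psi'(1)=0$ and $\psi''\ge1/16$ on $(0,4]$. Thus $\psi(z)\ge(z-1)^2/32$ on that interval. Put
$$
E=\sum_{v\in\{q_1,\dots,q_m,w\}}\frac1r\sum_{i,i'}\psi\bigl(\lambda(v^i)\lambda(\bar v^{i'})\bigr)
+\sum_{j,i}\Bigl[\psi\bigl(\lambda(\bar x_j)\lambda(p_j^i)\bigr)+\psi\bigl(\lambda(x_j)\lambda(\bar p_j^i)\bigr)\Bigr].
$$
Every summand is nonnegative. The terms $z-1$ add up to $G_1$. The terms $\ln z$ add up to $\ln\Theta$, because $\ln\lambda(x_j)+\ln\lambda(\bar x_j)=0$. Therefore
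$$
G_1=E+\ln\Theta. \tag{5}
$$

**Disagreement increases the gap.** Define $p_j^*=p_j$. For every other logical variable, define $v^*\in[0,1]$ by $\lambda(v^*)=1/\lambda(\bar v^1)$. Let $\Delta=\max_{v,i}|v^i-v^*|$.

For each $v$ and $i$, the sum $E$ contains $\psi(\lambda(v^i)/\lambda(v^*))$ with weight at least $1/r$. Moreover,
$$
\left|\frac{\lambda(v^i)}{\lambda(v^*)}-1\right|=\frac{3|v^i-v^*|}{2\lambda(v^*)}\ge\frac34|v^i-v^*|.
$$
It follows that
$$
E\ge\frac{9\Delta^2}{512r}\ge\frac{\Delta^2}{64r}. \tag{6}
$$

**Disagreement adds little to $H$.** A product of $d$ numbers in $[0,1]$ changes by at most $d\Delta$ when each factor changes by at most $\Delta$. Since $p$ is a witness,
$$
\widetilde F\ge F(p,q^*)-(L-1)\Delta\ge-(L-1)\Delta.
$$
Also $w''\ge w'-2\Delta$. Using $w'\ge0$ and (6), we obtain
$$
H\le\varepsilon w'\bigl((L+1)\Delta-w'\bigr)
\le\frac{\varepsilon(L+1)^2\Delta^2}{4}
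=\frac{\Delta^2}{192r}\le\frac E3. \tag{7}
$$
In addition, $|H|\le\varepsilon L\le1/2$.

**The main audit passes.** Suppose that $G_1<H$ and $G_2<H$. The second inequality gives $\Theta>1-H$. By (5), the first then gives
$$
E<H-\ln(1-H).
$$
If $H\le0$, the right side is nonpositive, which contradicts $E\ge0$. If $0<H\le1/2$, then $-\ln(1-H)\le2H$. Hence $E<3H$, which contradicts (7). ∎

*Proof of Theorems 2 and 3.* Engelen et al. (2026) prove, for all polytopic RMDPs, that certification is in $\forall\mathbb R$ and that synthesis with a unary budget is in $\exists\forall\mathbb R$.

For every $k\ge2$, Lemmas 11 and 12 and Theorem 1 reduce (1) to $\rho_k\le2$ on a plain RMDP. This proves Theorem 3. When $n=0$, the audit system has no member variables. The last assertion of Theorem 1 with $k=2$ then proves Theorem 2. ∎

## Appendix D: Proof of Theorem 4: Binary Budgets

### D.1 Membership

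We use the following result of Renegar (1992, Theorem 1.1). An existential sentence with $m$ variables and $s$ real polynomials of degree at most $d\ge2$ can be decided with $(sd)^{O(m)}$ arithmetic operations, comparisons, and evaluations of its Boolean structure. For rational coefficients, the bit complexity is within a further factor polynomial in their length.

A nondeterministic real RAM guesses policies $\pi_1,\dots,\pi_k$ and checks that their action probabilities form distributions. Since $\rho_k$ is attained, it suffices to test whether this portfolio has regret at most $t$.

Let $T_i(u)$ be the transition matrix of $\pi_i$, and put $D_i(u)=\det(I-\gamma T_i(u))$. This determinant is positive on $\mathcal U$, because it never vanishes as the discount increases from $0$ to $\gamma$. Cramer's rule gives
$$
V_u^{\pi_i}(s_\iota)=C_i(u)/D_i(u),
$$
where $C_i$ and $D_i$ are polynomials of degree at most $|S|$. Expanding the determinants computes their coefficients in $2^{\operatorname{poly}(N)}$ operations, where $N$ is the input length.

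The regret exceeds $t$ exactly when there are $u\in\mathcal U$ and $v\in\mathbb R^S$ such that
$$
v_s=\max_a\Bigl(R(s,a)+\gamma\sum_{s'}u(s,a,s')v_{s'}\Bigr)\ \ (s\in S),
\qquad
(v_{s_\iota}-t)D_i(u)>C_i(u)\ \ (i\le k).
$$
Each maximum is a Boolean combination of polynomial inequalities. The sentence has $\operatorname{poly}(N)$ variables and $k+\operatorname{poly}(N)$ polynomials of degree at most $|S|+1$. As $k\le2^N$, it can be decided in $2^{\operatorname{poly}(N)}$ operations. The machine accepts if the sentence is false. By the characterization of Bläser et al., synthesis is in $\mathsf{succ}\text{-}\exists\mathbb R$.

### D.2 Auditing an Inequality

Take $H=0$ and a single member variable $x$. The member named $a$ stores the number $\xi_a=1+x^a\in[1,2]$. Nature has five variables, and we write $\eta_i=3y_i\in[0,3]$. One name is reserved for a *judge*, whose stored number is irrelevant.

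**Lemma 13.** *Let $f$ be a polynomial in $c\le5$ variables, each of which occurs exactly once in its list of monomials. For distinct names $a_1,\dots,a_c$ other than the judge, there is an audit that is passed if and only if $f(\xi_{a_1},\dots,\xi_{a_c})\ge0$. Its programs depend only on $f$.*

*Proof.* Call position $i$ positive or negative according to the coefficient of its monomial. Assign to $a_i$ the program $1+x-\eta_i$ if $i$ is positive, and $\eta_i-1-x$ if $i$ is negative. Assign $f(\eta_1,\dots,\eta_c)$ to the judge. By (P1), these are programs for any fixed variable order.

The audit fails exactly when some $\eta$ satisfies
$$
\eta_i>\xi_{a_i}\ \ (i\text{ positive}),\qquad
\eta_i<\xi_{a_i}\ \ (i\text{ negative}),\qquad
f(\eta)<0.
$$
On nonnegative arguments, $f$ is nondecreasing in its positive positions and nonincreasing in its negative positions. Failure therefore implies $f(\xi_{a_1},\dots,\xi_{a_c})\le f(\eta)<0$.

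Conversely, suppose $f(\xi_{a_1},\dots,\xi_{a_c})<0$. Each $\xi_{a_i}$ lies in the interior of $[0,3]$. A sufficiently small perturbation in the prescribed directions gives such an $\eta$. ∎

### D.3 Hardness

Take a succinct system (2), and substitute $v_a=(\xi_a-3/2)/4$. This maps $[1,2]$ onto $[-1/8,1/8]$. The three kinds of equations become
$$
\xi_a-2=0,\qquad
\xi_a+\xi_b-\xi_c-\tfrac32=0,\qquad
\xi_a\xi_b-\tfrac32\xi_a-\tfrac32\xi_b-4\xi_c+\tfrac{33}4=0.
$$
Each has at most five occurrences of variables.

Use the budget $k=5\cdot2^n+1$. The names stand for the judge and for the pairs $(a,i)$ with $a\in\{0,1\}^n$ and $1\le i\le5$. In each equation, if the $i$th occurrence is $\xi_a$, replace it by $\xi_{(a,i)}$. The names within an equation are then distinct. Write each equation as two inequalities, and add
$$
\xi_{(a,i)}-\xi_{(a,i')}\ge0\qquad\text{for all $a$ and all $i\ne i'$.}
$$
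These last inequalities force the five copies of each variable to agree. The resulting system is thus solvable in $[1,2]$ exactly when (2) is solvable in $[-1/8,1/8]$.

Lemma 13 turns every inequality into an audit. Only constantly many programs occur. A circuit that outputs these audits is obtained in polynomial time from the circuits that enumerate (2). Theorem 1 now gives a plain RMDP in which $\rho_k\le2$ exactly when (2) has a solution. This proves Theorem 4. ∎

## Appendix E: Proofs of Theorem 5 and Corollary 6: Minimal Portfolio Size

Fix a $\mathsf{NEXP}$-complete language and its two-prover system from Section 3.1. On an input of length $n\ge2$, the verifier draws $\varrho\in\{0,1\}^\ell$ uniformly and sends the question $\kappa_i(\varrho)$ to prover $i\in\{1,2\}$. Answers lie in a set $\Sigma$ of polynomial size. Put $k=2^{\ell+1}$ and $H=0$.

### E.1 The Guarded Program

A guard is a tuple $(\varrho,a_1,a_2,Y_1,Y_2)$. Here $a_i\in\{0,1\}^\ell$, and $Y_i\subseteq\Sigma$ is given by its indicator vector. The circuit $\phi$ checks two conditions:

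- $\kappa_i(a_i)=\kappa_i(\varrho)$ for $i=1,2$;
- on $\varrho$, the verifier rejects every pair of answers in $Y_1\times Y_2$.

The guarded program $G$ begins with a member test that chooses a side $i\in\{1,2\}$. On side $i$, a chain of $\ell$ member tests chooses the bits of a string $a$. After each bit, a guard test compares it with the corresponding bit of $a_i$, and a mismatch ends with value $-1$. A binary tree of member tests then chooses $\sigma\in\Sigma$. A final guard test ends with value $-1$ if $\sigma\in Y_i$ and with value $0$ otherwise.

A Boolean member vector thus represents a triple $(i,a,\sigma)$, and every triple is represented. The vector covers a guard exactly when $a=a_i$ and $\sigma\notin Y_i$.

Fractional vectors cover no more than their roundings. Indeed, $G(x,\beta)$ is the expectation of $G(\hat x,\beta)$ when the coordinates of $\hat x$ are independent bits with means $x$. A fixed nearest Boolean vector to $x$ has positive probability. Since $G\le0$, that vector has value $0$ at every guard where $x$ has value $0$.

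### E.2 Correctness

**Lemma 14.** *If the input is in the language, at most $k$ Boolean vectors suffice to cover $(G,H)$ under $\phi$. Otherwise every such cover has more than $nk$ vectors.*

*Proof.* Let $f_1,f_2$ be prover strategies that are always accepted. Take the $k$ triples $(i,a,f_i(\kappa_i(a)))$. For a valid guard, the pair $(f_1(\kappa_1(\varrho)),f_2(\kappa_2(\varrho)))$ is accepted and so lies outside $Y_1\times Y_2$. For some $i$, the chosen triple with $a=a_i$ therefore covers the guard.

Conversely, suppose that at most $nk$ vectors cover. By rounding, we may assume that they are triples. Let $L_i(a)$ be the set of answers $\sigma$ for which $(i,a,\sigma)$ is present. For each question to prover $i$, fix a string $a$ that produces this question and minimizes $|L_i(a)|$. Write $J_i(\varrho)$ for the list selected for the question $\kappa_i(\varrho)$. It depends only on that question, and $|J_i(\varrho)|\le|L_i(\varrho)|$. Hence
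$$
\mathbb E_\varrho\bigl[|J_1(\varrho)|+|J_2(\varrho)|\bigr]\le nk/2^\ell=2n.
$$

For every $\varrho$, the product $J_1(\varrho)\times J_2(\varrho)$ contains an accepted pair. Otherwise the two selected strings, together with $Y_i=J_i(\varrho)$, would form a valid guard that is not covered.

Let each prover answer uniformly from the list selected for its question. By the arithmetic-geometric mean inequality and Jensen's inequality, the acceptance probability is at least
$$
\mathbb E_\varrho\frac1{|J_1(\varrho)|\,|J_2(\varrho)|}
\ge\mathbb E_\varrho\frac4{(|J_1(\varrho)|+|J_2(\varrho)|)^2}
\ge\frac1{n^2}.
$$
This exceeds the soundness error, so the input is in the language. ∎

*Proof of Theorem 5.* Apply Lemma 9, and then Lemma 8 with budget $nk$. The resulting plain RMDP and the number $k$ have total length $N\le n^c$ for a constant $c$. Put $\delta=1/c$, so that $N^\delta\le n$.

If the input is in the language, Lemma 14 gives at most $k$ deterministic policies with regret at most $2$. Otherwise Lemma 14 and part 2 of Lemma 8 show that every portfolio of at most $nk$ policies has regret greater than $2$. ∎

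*Proof of Corollary 6.* For deterministic policies, the polynomials in Section D.1 have rational coefficients of polynomial length. That algorithm then runs in nondeterministic exponential time on a Turing machine. Theorem 5 gives the matching hardness.

A polynomial-time algorithm that outputs a number between the least portfolio size and $N^\delta$ times that size would distinguish the two cases of Theorem 5. This would give $\mathsf P=\mathsf{NEXP}$, contradicting the time hierarchy theorem. ∎
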